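\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\re}{\operatorname{Re}}

\title{Time-reversing an entangled state can cost\\ macroscopic entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite state and its time reverse, that is, its complex conjugate, are equally entangled according to every standard measure. They are also freely interconvertible in the axiomatic theory of entanglement based on positive non-entangling maps. Here we show that this equivalence fails for quantum channels, even in the limit of many copies. We construct explicit mixed states, of sufficiently large dimension, for which every conversion into the time reverse by non-entangling channels loses a constant fraction of the copies. Avoiding the loss takes of order $\log d$ additional entanglement bits per copy in local dimension $d$, which is the largest order possible. Yet the reversal affects only one qubit, and the distillable entanglement stays below $\log_2 3$. The obstruction persists at any fixed error below one, and under all channels that cannot create distillable entanglement from separable states. Complete positivity therefore changes asymptotic transformation rates, and no family of entanglement measures that are invariant under time reversal, however large, determines the rates achievable with non-entangling channels.
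\end{abstract}

Time reversal has a peculiar place among the symmetries of quantum theory. It is antiunitary~\cite{Wigner}, and up to a change of basis it sends a density matrix $\rho$ to its complex conjugate $\bar\rho=\rho^{\mathsf T}$. This map is positive but not completely positive, so no device can apply it to an unknown state~\cite{BHW}. For a known state held in one laboratory there is no difficulty, since $\bar\rho$ can be prepared from scratch. If the state is shared by two distant parties, its preparation consumes entanglement. One would nevertheless expect the input to pay for the output, because $\rho$ and $\bar\rho$ have the same distillable entanglement, entanglement cost, relative entropy of entanglement, squashed entanglement, and negativity.

Whether equal amounts of entanglement are interchangeable is the central question in the comparison of entanglement with thermodynamics. Lami and Regula~\cite{LR} proved that no single measure governs asymptotic transformations under non-entangling operations, by separating the cost of a state from its distillable entanglement. Their separation has since been strengthened to an exponential strong converse~\cite{Kondra} and studied in high dimension for flower states~\cite{SenLami}. A distinctive feature of their framework is that the operations need only be positive. As they point out, complete positivity would change none of their results. The weaker axiom does, however, make time reversal a free operation. This raises a question: do asymptotic transformation rates ever depend on complete positivity? In particular, can quantum channels reverse a known entangled state for free?

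Here we show that in general they cannot. For an explicit family of states, the rate of conversion from $\rho$ to $\bar\rho$ under non-entangling channels is bounded away from one. The supplement of pure entanglement needed to restore unit rate is proportional to the number of qubits in the whole system.

States that are not equivalent to their conjugates under local unitaries have long been known~\cite{Makhlin}, and have been studied under the name of \emph{chiral} states~\cite{Vardhan}. Likewise, two pairs of states can be interconvertible by positive maps but not by channels~\cite{Galke,vLW}. These are exact, single-copy statements, which do not constrain collective transformations with a vanishing error. Limits on many-copy rates that are sensitive to transposition do arise when the input is an \emph{unknown} member of a continuous family~\cite{KaziMarvian}. In our setting the input is a single known state. We are not aware of an earlier asymptotic separation of a bipartite state from its conjugate, even under local operations and classical communication (LOCC).

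\section*{Time reversal as entanglement manipulation}

All systems in this work are finite-dimensional. Conjugation is taken in a product basis, and another choice of local bases changes $\bar\rho$ only by local unitaries. A trace-preserving map is \emph{non-entangling} if it sends separable states to separable states. We reserve the word \emph{channel} for completely positive trace-preserving maps, and write $\Phi_d$ for the maximally entangled state of two $d$-level systems. One copy of $\Phi_2$ is an ebit.

For $\gamma\geq0$, let $R_\gamma(\rho\to\omega)$ be the supremum of all $r$ for which there are non-entangling channels $\Lambda_n$ with
\begin{equation}
\lim_{n\to\infty}\Big\|\Lambda_n\big(\rho^{\otimes n}\otimes\Phi_2^{\otimes\lfloor\gamma n\rfloor}\big)-\omega^{\otimes\lceil rn\rceil}\Big\|_1=0 .
\end{equation}
Thus $R_0$ is the usual transformation rate, and $R_\gamma$ allows a subsidy of $\gamma$ ebits per input copy. We define the \emph{reversal cost} as
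\begin{equation}
E_{\rm rev}(\rho):=\inf\{\gamma\geq0:\ R_\gamma(\rho\to\bar\rho)\geq1\}.
\end{equation}
If positive maps were admitted, this would vanish for every state. With channels, teleportation gives $E_{\rm rev}(\rho)\leq\log_2 d$, where $d$ is the smaller local dimension.

\section*{A state that cannot be reversed for free}

Our construction starts from the two-qutrit state of Ref.~\cite{LR},
\[
\omega_3=\tfrac12(P_3-\Phi_3),\qquad P_3=\sum_{j=0}^2\kb{jj}{jj}.
\]
Give Alice and Bob a pair of qutrits in the state $|jj\rangle$, with $j$ uniformly random. Give them also $N\geq1$ further pairs, each independently in the state $\Phi_3$ with probability $1/3$ and $\omega_3$ with probability $2/3$. On average this is the separable state $(P_3/3)^{\otimes(N+1)}$. Let the label $k\in\{0,1,2\}$ be $j$ plus the number of copies of $\omega_3$, modulo three, and let $\pi_k$ be the state conditioned on $k$. Finally, give Alice one qubit correlated with the label:
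\begin{equation}\label{state}
\rho_N:=\sum_{k=0}^2\kb{a_k}{a_k}\otimes\pi_k,\qquad
(a_0,a_1,a_2):=\frac1{\sqrt{320}}\left(\binom{8}{6},\binom{14}{-3+i},\binom{2}{-3-i}\right).
\end{equation}
The local dimensions are $2\cdot3^{N+1}$ and $3^{N+1}$. Each $\pi_k$ is a real matrix, so $\bar\rho_N$ differs from $\rho_N$ only by the transposition of Alice's qubit.

\begin{thm}\label{main}
There is a constant $\delta\in(0,1)$ such that, for every $N\geq1/\delta$,
\begin{equation}
R_0(\rho_N\to\bar\rho_N)\leq R_{\delta N}(\rho_N\to\bar\rho_N)\leq1-\delta .
\end{equation}
In particular $E_{\rm rev}(\rho_N)\geq\delta N$, and the supremum of $E_{\rm rev}$ over states on $\C^d\otimes\C^d$ is $\Theta(\log d)$ as $d\to\infty$.
\end{thm}

The argument is outlined in the Methods and given in full in Supplementary Notes~I--IV. We have not optimised $\delta$. The proof is perturbative and yields only a small value.

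The reversal cost can be far larger than the entanglement that can be extracted from the state. Indeed, $\rho_N\leq3\sigma$ for the separable state $\sigma=\sum_k\kb{a_k}{a_k}\otimes(P_3/3)^{\otimes(N+1)}$. Hence the relative entropy of entanglement of $\rho_N$, and with it the distillable entanglement under non-entangling operations, is at most $\log_23$.

\section*{Why do the usual measures not suffice?}

A state whose cost equals its distillable entanglement can be reversed at unit rate by passing through ebits. Theorem~\ref{main} therefore implies the irreversibility found in Ref.~\cite{LR}, and it also excludes a natural way of repairing the second law. After the failure of one entropy, one could hope that the rates are determined by cost and distillable entanglement together, or by some longer list of familiar measures. Suppose that each function in the list takes the same value on $\rho$ and $\bar\rho$. Then the list cannot tell the transformation $\rho_N\to\rho_N$, which is possible at unit rate, from $\rho_N\to\bar\rho_N$, which is not. This applies to infinite lists, and to every class of channels between LOCC and the non-entangling ones. Any complete set of laws for such a class must involve a quantity that distinguishes a state from its time reverse.

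\section*{Limited entanglement generation does not help}

The obstruction survives if we enlarge the class of channels and also weaken the accuracy requirement. Below, $\Gamma$ is the partial transposition on Bob's side, and a state is \emph{undistillable} if its LOCC distillable entanglement is zero.

\begin{thm}\label{robust}
There is a constant $\delta\in(0,1)$ such that the following holds for all $N\geq1/\delta$ and all positive integers $n,m$ with $m\geq(1-\delta)n$. Let $\Lambda$ be a channel from $n$ to $m$ copies of the system of $\rho_N$ that satisfies one of these conditions:
\begin{enumerate}
\item[(a)] $\log_2\|\Lambda(\sigma)^\Gamma\|_1\leq\delta Nn$ for every separable state $\sigma$;
\item[(b)] $\Lambda=\Lambda_0(\,\cdot\otimes\Phi_2^{\otimes\ell})$, where $\ell\leq\delta Nn$ and the channel $\Lambda_0$ maps separable states to undistillable states.
\end{enumerate}
Then the average $\Omega^{(1)}$ of the $m$ single-copy marginals of $\Omega=\Lambda(\rho_N^{\otimes n})$ obeys
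\begin{equation}\label{marg}
\tfrac12\big\|\Omega^{(1)}-\bar\rho_N\big\|_1>\delta .
\end{equation}
Moreover, $\frac12\|\Omega-\bar\rho_N^{\otimes m}\|_1\to1$ along every sequence of such channels with $N$ fixed and $n\to\infty$.
\end{thm}

Condition (a) includes all channels that preserve positivity of the partial transpose (PPT). It also permits exponentially large negativity, with any prescribed exponent per copy once $N$ is large enough. Condition (b) covers every class of channels that contains LOCC, is closed under composition and tensor products, and does not provide ebits for free. Since~\eqref{marg} concerns only marginals, the loss persists in the presence of a little white noise. Under LOCC and completely PPT-preserving channels it also persists with correlated catalysts (Corollary~\ref{extra}).

\section*{Discussion}

We have shown that the handedness of a mixed entangled state can survive in the macroscopic limit. Two restrictions are jointly responsible. Without complete positivity, reversal is free. It is also free under the asymptotically non-entangling channels of Brand\~ao and Plenio~\cite{BP}, because the generalised quantum Stein's lemma~\cite{HY,Lami} makes the regularised relative entropy of entanglement the only relevant quantity there. By Theorem~\ref{robust}, channels that reverse $\rho_N$ in that framework must be able to create a logarithmic negativity of order $N$ per copy, although the relative entropy at stake is bounded.

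Several questions remain open. We do not know whether $R_0(\rho\to\bar\rho)$ can be arbitrarily small, nor the smallest dimension in which it drops below one. It would also be valuable to have an explicit additive entanglement measure that separates a state from its conjugate.

\section*{Methods}

\subsection*{The main idea: a zero that cancels a pole}

The label $k$ is hidden from separable states, in the sense that observables which depend on it and have zero mean over $k$ have expectation $O(\kappa)$ on them, where $\kappa=3^{-N/2}$. Dually, an operator that depends on the label can be written as a combination of separable states with total weight $O(1/\kappa)$. For a channel $\Lambda$ we study
\[
f(z)=\Tr\big[Y(z)^{\otimes m}\,\Lambda\big(F(z)^{\otimes n}\big)\big],
\]
where the input $F(z)$ and the observable $Y(z)$ depend analytically on $z$. The label-dependent part of $F$ vanishes at $z=0$, while that of $Y$ has a pole there. On the circle $|z|=\kappa$ both scalings are compensated, and $|f|$ is bounded by $C^n$ with $C$ independent of $N$. For large $N$, the maximum principle then controls $f$ almost as if there were no pole.

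This is a form of complex interpolation with norms that vary along the boundary~\cite{Stein,CCRSW}, a method used in quantum information theory in, for example, Refs.~\cite{Beigi,SBT}. The use of operators that are bounded and have a small partial transpose follows the tempered negativity of Ref.~\cite{LR}. Hiding a label by means of a unitary with flat entries is the mechanism behind flower states~\cite{HHHO,SenLami}.

\subsection*{Sketch of the proof of Theorem~\ref{main}}

Let $\Delta a$ be the mean of the three vectors $a_k$, and $V(a)=\sum_k\|a_k-\Delta a\|^2$ their variance. A first use of the maximum principle shows that the variance, minimised over the phases of the vectors, acts approximately as an entanglement monotone. It is the same for $\rho_N$ and $\bar\rho_N$, so a conversion at unit rate has none of it to spare.

Now rotate the vectors about their mean, $a_k(z)=\Delta a+z(a_k-\Delta a)$ with $|z|=1$. A second use of the maximum principle shows that a conversion with no variance to spare must also respect the variance of the \emph{rotated} states. Here complete positivity enters, through the Schwarz inequality, which compares source and target at the same value of $z$. Transposition would instead pair $z$ with $\bar z$. For the vectors in~\eqref{state} and $z=i$, the rotated target has variance $11/60$, while the rotated source has at most $11/60-3/500$. This rules out unit rate.

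\clearpage
\setcounter{equation}{0}\setcounter{thm}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thethm}{S\arabic{thm}}
\renewcommand{\thesection}{\Roman{section}}
\begin{center}\textbf{\large Supplementary Information}\end{center}

\section{General definitions}

\subsection*{Triples}

Let $\A=M_2\oplus M_2\oplus M_2$ be the algebra of triples $X=(X_0,X_1,X_2)$ of $2\times2$ matrices. Traces and norms are those of the block-diagonal matrix. It acts on triples $c=(c_0,c_1,c_2)$ of vectors in $\C^2$, with inner product $\langle c,c'\rangle=\sum_k\langle c_k|c'_k\rangle$. We write
\[
c\diamond c':=\big(\kb{c_k}{c'_k}\big)_{k}\in\A,
\qquad\text{so that}\qquad
\|c\diamond c'\|_1\leq\|c\|\,\|c'\|,\quad \Tr[Y(c\diamond c')]=\langle c',Yc\rangle .
\]
For either kind of triple, $\Delta$ replaces each of the three entries by their mean. It is an orthogonal projection on vectors, and it contracts $\|\cdot\|_1$ and $\|\cdot\|_\infty$ on $\A$. For a unit triple $c$ and $z\in\C$, set
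\begin{equation}\label{rot}
V(c):=\|c-\Delta c\|^2,\qquad c(z):=\Delta c+z(c-\Delta c).
\end{equation}
Then
\begin{equation}\label{ip}
\langle c(z'),c(z)\rangle=1-V(c)+\overline{z'}z\,V(c).
\end{equation}
In particular $c(z)$ is a unit triple when $|z|=1$. Note that $c(z)\diamond c(\bar z)$ is a polynomial in $z$.

\subsection*{The hidden label}

Fix $N\geq1$ and put $\kappa=3^{-N/2}$, $\zeta=e^{2\pi i/3}$, and $P=P_3^{\otimes(N+1)}$. Define
\[
U:=\Big(\sum_{j=0}^2\zeta^j\kb{jj}{jj}\Big)\otimes\big(\Phi_3+\zeta(P_3-\Phi_3)\big)^{\otimes N}.
\]
This is a unitary on the range of $P$, with $U^3=P$ and $\Tr U=\Tr U^2=0$. Its spectral projectors
\begin{equation}\label{proj}
\Pi_k=\tfrac13\big(P+\zeta^{-k}U+\zeta^{k}U^\dagger\big)
\end{equation}
are real matrices of rank $3^N$, and the states of the main text are $\pi_k=3^{-N}\Pi_k$.

In the basis $\{|jj\rangle\}$, the operator $\Phi_3+\zeta(P_3-\Phi_3)$ has entries $(1+2\zeta)/3$ and $(1-\zeta)/3$, all of modulus $3^{-1/2}$. Hence every nonzero entry of $U$ has modulus $\kappa$, and these moduli add up to $3^{N+1}/\kappa$.

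We turn elements of $\A$ into operators on the system of $\rho_N$ by setting
\[
\E(X):=\sum_kX_k\otimes\pi_k,\qquad
\wh Y:=\sum_kY_k\otimes\Pi_k,\qquad
\wt Y:=\wh Y+\id\otimes(\id-P).
\]
Then $\|\E(X)\|_1=\|X\|_1$ and $\Tr[\wh Y\E(X)]=\Tr[YX]$. The map $Y\mapsto\wt Y$ preserves products, adjoints, and the identity. With $a$ as in~\eqref{state} and $b:=\bar a$, we have $\rho_N=\E(a\diamond a)$ and $\bar\rho_N=\E(b\diamond b)$.

\begin{lemma}\label{hide}
For $X,Y\in\A$, let
\[
\mu(X):=8\|X\|_1+16\kappa^{-1}\|X-\Delta X\|_1,\qquad
\nu(Y):=1+2\|\Delta Y-\id\|_\infty+4\kappa\|Y-\id\|_\infty .
\]
\begin{enumerate}
\item[(a)] $\E(X)$ is a complex linear combination of product states whose coefficients have total modulus at most $\mu(X)$.
\item[(b)] Every state $\Omega$ on $m$ copies satisfies $|\Tr[\wt Y^{\otimes m}\Omega]|\leq\nu(Y)^m\|\Omega^\Gamma\|_1$.
\item[(c)] Every undistillable state $\Omega$ on $m$ copies satisfies $|\Tr[\wt Y^{\otimes m}\Omega]|\leq\nu(Y)^m$.
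\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $X^{(j)}=\sum_k\zeta^{-jk}X_k$. By~\eqref{proj},
\[
\E(X)=3^{-N-1}\big(X^{(0)}\otimes P+X^{(1)}\otimes U+X^{(2)}\otimes U^\dagger\big).
\]
We have $\|X^{(0)}\|_1\leq\|X\|_1$, and $\|X^{(j)}\|_1\leq\|X-\Delta X\|_1$ for $j=1,2$. The entries of a $2\times2$ matrix have total modulus at most twice its trace norm. Hence the entries of $\E(X)$ have total modulus at most $\mu(X)/4$. By polarisation, a local matrix unit is a combination of pure states of total weight at most $2$. A bipartite matrix unit is therefore a combination of product states of total weight at most $4$.

(b) Write basis vectors as $|ux,y\rangle$, where $u$ refers to Alice's qubit, $x$ to her qutrits, and $y$ to Bob's. The operator $T:=\wt Y-\id=\sum_k(Y_k-\id)\otimes\Pi_k$ has nonzero entries only of the form $\langle ux,x|T|vy,y\rangle$. By~\eqref{proj}, their modulus is at most
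\[
t:=\|\Delta Y-\id\|_\infty+2\kappa\|Y-\id\|_\infty .
\]
Partial transposition moves such an entry to $\langle ux,y|T^\Gamma|vy,x\rangle$. So $T^\Gamma$ has at most two nonzero entries in each row and column, and $\|\wt Y^\Gamma\|_\infty\leq1+2t=\nu(Y)$. H\"older's inequality gives the claim.

(c) Let $\Omega_S$ be the marginal on a set $S$ of copies. Let $u,v,x,y$ now be strings indexed by $S$, and put $p(u,x,y)=\langle ux,y|\Omega_S|ux,y\rangle$. We claim that
\begin{equation}\label{minor}
|\langle ux,x|\Omega_S|vy,y\rangle|\leq\tfrac12\big(p(u,x,y)+p(v,y,x)\big).
\end{equation}
For $x=y$ this follows from $\Omega_S\geq0$. For $x\neq y$, project locally onto $\operatorname{span}\{|ux\rangle,|vy\rangle\}\otimes\operatorname{span}\{|x\rangle,|y\rangle\}$. Every entangled two-qubit state is distillable~\cite{HHH}, so the projected operator has a positive partial transpose. A $2\times2$ principal minor of that partial transpose gives~\eqref{minor}.

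The right-hand side of~\eqref{minor} sums to $2^{|S|}$ over $u,v,x,y$. Thus $|\Tr[T^{\otimes S}\Omega_S]|\leq(2t)^{|S|}$. Expanding $(\id+T)^{\otimes m}$ and summing over $S$ gives the bound $(1+2t)^m$.
\end{proof}

\begin{Def}
A channel $\Lambda$ from $n$ to $m\leq n$ copies is \emph{$\gamma$-tame}, where $\gamma\geq0$, if
\[
|\Tr[\wt Y^{\otimes m}\Lambda(\sigma)]|\leq2^{\gamma n}\nu(Y)^m
\]
for all $Y\in\A$ and all separable states $\sigma$. We then write $\lambda:=(1+\gamma)/N$.
\end{Def}

By Lemma~\ref{hide}(a), and because $\nu\geq1$, a $\gamma$-tame channel obeys
\begin{equation}\label{tame}
\big|\Tr\big[\wt Y^{\otimes m}\Lambda\big(\E(X)^{\otimes n}\big)\big]\big|\leq\big(2^\gamma\mu(X)\nu(Y)\big)^n\qquad\forall\,X,Y\in\A .
\end{equation}

\section{A maximum principle for tame channels}

Let $\Po[h]$ denote the harmonic extension to the unit disc of a continuous function $h(\theta)$ on the unit circle. The Poisson kernel at $t\in(0,1)$ is $(1-t^2)/\big((1-t)^2+2t(1-\cos\theta)\big)$. For continuous $g$, dominated convergence therefore gives
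\begin{equation}\label{poisson}
\lim_{t\to1^-}\frac{\Po[(1-\cos\theta)g](t)}{1-t}=\int_0^{2\pi}g(\theta)\,\frac{d\theta}{2\pi}.
\end{equation}

\begin{lemma}[The pole lemma]\label{pole}
Let $F(z)$ and $Z(z)$ be $\A$-valued functions, analytic near the closed unit disc, with $\|F\|_1\leq B$ and $\|Z\|_\infty\leq B$ on the disc for some $B\geq1$. Assume that
\[
\Delta F(0)=F(0),\qquad\Delta Z(0)=0,
\]
and put $Y(z)=Z(z)/z$. For a $\gamma$-tame channel $\Lambda$, let
\[
f(z):=\Tr\big[\wt{Y}(z)^{\otimes m}\Lambda\big(\E(F(z))^{\otimes n}\big)\big].
\]
If $\frac1n\ln|f(e^{i\theta})|\leq h(\theta)$ for a continuous function $h\geq0$, then
\begin{equation}
\frac1n\ln|f(z)|\leq\Po[h](z)+c_B\,\lambda\ln\frac1{|z|}\qquad(\kappa\leq|z|\leq1),
\end{equation}
where $c_B=2\ln(520B^2)$.
\end{lemma}

\begin{proof}
On $|z|=\kappa$, the Schwarz lemma gives $\|F-\Delta F\|_1\leq2B\kappa$ and $\|\Delta Y\|_\infty\leq B$. Also $\|Y\|_\infty\leq B/\kappa$ there. Thus $\mu(F)\leq40B$ and $\nu(Y)\leq13B$, and on this circle
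\[
\frac1n\ln|f(z)|\overset{\rm(i)}{\leq}\gamma\ln2+\ln(520B^2)\overset{\rm(ii)}{\leq}c_B\,\lambda\ln\frac1\kappa .
\]
Here (i) is~\eqref{tame}, and (ii) uses $\ln(1/\kappa)\geq N/2$. The function $\frac1n\ln|f(z)|-\Po[h](z)+c_B\lambda\ln|z|$ is subharmonic on the annulus. Since $\Po[h]\geq0$, it is non-positive on both boundary circles, and hence everywhere on the annulus.
\end{proof}

Call $C\in\A$ \emph{centred} if $C=C^\dagger$, $\Delta C=0$, and $\|C\|_\infty<1$. For such $C$ define
\begin{equation}\label{YC}
Y_C(z):=(\id+C/z)(\id+zC)^{-1},\qquad H_C:=C(\id+C)^{-1}.
\end{equation}
The function $zY_C(z)$ is analytic near the closed disc, unitary on the unit circle, and equal to $C$ at the origin. Our first application of Lemma~\ref{pole} bounds the output value of $H_C$ by the variance of the input.

\begin{lemma}\label{var}
For every centred $C$ there are $s_0,M_0>0$, depending only on $C$, such that
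\begin{equation}
\frac1n\ln\Tr\Big[\big(\wt{e^{2sH_C}}\big)^{\otimes m}\Lambda\big(\E(c\diamond c)^{\otimes n}\big)\Big]\leq2s\big(V(c)+M_0(s+\lambda)\big)
\end{equation}
for all $s\in[0,s_0]$, all unit triples $c$, all $N$, and all $\gamma$-tame channels $\Lambda$.
\end{lemma}

\begin{proof}
Put $t=e^{-s}$, and choose $s_0$ so that $e^{-s_0}>\max\{2/3,\|C\|_\infty\}$. Then $t>\kappa$ and $Y_C(t)>0$. Apply Lemma~\ref{pole} with $Y=Y_C$ and $F(z)=c(z/t)\diamond c(\bar z/t)$. The value $F(0)=\Delta c\diamond\Delta c$ is fixed by $\Delta$, and by~\eqref{ip} we may take $B=9/4$.

On the unit circle $\wt Y_C$ is unitary. As $\Lambda$ contracts the trace norm,
\[
\frac1n\ln|f|\leq\ln\|F\|_1\leq(t^{-2}-1)V(c)
\]
there. Since $F(t)=c\diamond c$, evaluation at $z=t$ gives
\[
\frac1n\ln\Tr\big[\wt Y_C(t)^{\otimes m}\Lambda\big(\E(c\diamond c)^{\otimes n}\big)\big]\leq(e^{2s}-1)V(c)+c_B\lambda s .
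\]
Taylor expansion on the spectrum of $C$ shows that $\ln Y_C(e^{-s})=2sH_C+O(s^2)$. Hence $e^{2sH_C}\leq e^{M's^2}Y_C(t)$ for some $M'\geq0$ depending only on $C$. The same inequality holds with tildes on both operators. Taking $m$-th tensor powers, and using $m\leq n$ and $V(c)\leq1$, proves the claim.
\end{proof}

\section{A witness of handedness}

We now specialise to the source $a$ of~\eqref{state} and the target $b=\bar a$. The asymmetry between them is contained in the following calculation.

\begin{lemma}\label{numbers}
We have $V(a)=V(b)=2/5$, and $b=(\id+C)\Delta b$ for a centred $C$. Moreover, there are a centred $C'$ and a triple of phases $u=(u_0,u_1,u_2)$ such that
\begin{equation}\label{gap}
\langle b(i),H_{C'}\,b(i)\rangle=\frac{11}{60},\qquad V\big(u\,a(i)\big)=\frac{11}{60}-\frac3{500}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a unit triple $c$ has mean $\binom{g}{0}$ with $g>0$, and deviations from the mean $\binom{p_k}{q_k}$ with $p_k$ real and $p_k^2+|q_k|^2<g^2$. Then the matrices
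\[
C_k=\frac1g\begin{pmatrix}p_k&\bar q_k\\ q_k&-p_k\end{pmatrix}
\]
form a centred triple with $c=(\id+C)\Delta c$. Since $\langle\Delta c,C\Delta c\rangle=0$, it follows that
\begin{equation}\label{tight}
\langle c,H_Cc\rangle=\langle\Delta c,(C+C^2)\Delta c\rangle=V(c).
\end{equation}

We omit the common factor $1/\sqrt{320}$ from the vectors below. The triple $b$ has mean $\binom80$ and deviations $\binom06,\binom6{-3-i},\binom{-6}{-3+i}$. Their squared norms are $36,46,46$, all below $64$. This provides $C$, and gives $V(a)=V(b)=128/320$.

Take $u=\big(1,\frac{4-3i}5,\frac{4+3i}5\big)$. From~\eqref{rot},
\begin{align*}
u\,b(i)&=\left(\binom8{6i},\binom{10}{-1-3i},\binom{10}{1-3i}\right),\\
u\,a(i)&=\left(\binom8{6i},\binom{10}{(-13-9i)/5},\binom{10}{(13-9i)/5}\right).
\end{align*}
The three vectors sum to $\binom{28}0$ in the first line and to $\binom{28}{12i/5}$ in the second. Therefore
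\[
V(u\,b(i))=1-\frac{784}{960}=\frac{11}{60},\qquad
V(u\,a(i))=1-\frac{784+144/25}{960}=\frac{11}{60}-\frac3{500}.
\]
The triple $u\,b(i)$ is of the form considered at the start, with $g=28/3$ and deviations of norm below $7$. Let $C'$ be the associated centred triple. The phases $u$ commute with $\A$, so~\eqref{tight} gives the first identity in~\eqref{gap}.
\end{proof}

The next proposition converts this gap between rotated triples into a constraint on the unrotated states.

\begin{prop}\label{witness}
There are a self-adjoint $W\in\A$ and constants $\tau,M>0$, all independent of $N$, such that
\begin{equation}\label{wgap}
w:=\Tr[\wh W\bar\rho_N]=\langle b,Wb\rangle>\tau
\end{equation}
and the following statements hold. Let $\Lambda$ be $\gamma$-tame, let $\Omega=\Lambda(\rho_N^{\otimes n})$, and let $S=\sum_{j=1}^m\wh W_j$, where $\wh W_j$ acts on the $j$-th output.
\begin{enumerate}
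\item[(a)] $\Tr[S\Omega]\leq n(\tau+M\lambda)$.
\item[(b)] Along any sequence of such channels with $N,\gamma$ fixed and $n\to\infty$, and for every $q>0$,
\[
\limsup_{n\to\infty}\Tr\big[e^{qS/n}\,\Omega\big]\leq e^{q(\tau+M\lambda)}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Take $C,C',u$ from Lemma~\ref{numbers}, and write $H=H_{C'}$ and $x=e^{i\theta}$. The constants $M_0,M_1$ and the threshold for $\varepsilon$ below do not depend on $N,n,m,\gamma$, or $\Lambda$.

\medskip\noindent\emph{Step 1: a weight on the circle.}
Let $\varphi\geq0$ be a Fej\'er kernel centred at $\theta=\pi/2$, normalised to have mean one. By~\eqref{gap} and continuity, we can fix its degree so large that
\begin{equation}\label{ab}
\alpha:=\int\varphi(\theta)\,V\big(u\,a(x)\big)\frac{d\theta}{2\pi}
\;<\;
\beta:=\int\varphi(\theta)\,\langle b(x),Hb(x)\rangle\frac{d\theta}{2\pi}.
\end{equation}
The function $s(\theta):=(1-\cos\theta)\varphi(\theta)$ is a non-negative trigonometric polynomial with $s(0)=0$. Hence there is a polynomial $\psi$ with $\re\psi(x)=s(\theta)$ and $\psi(1)=0$.

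\medskip\noindent\emph{Step 2: deforming $Y_C$ while keeping its residue.}
For real $\varepsilon$ of small modulus, $C_\varepsilon:=Ce^{-\varepsilon\psi(0)H}$ has norm below one. We can thus write
\[
(\id+C_\varepsilon)(\id-C_\varepsilon)^{-1}=K_\varepsilon+iL_\varepsilon,\qquad K_\varepsilon>0,\quad L_\varepsilon=L_\varepsilon^\dagger .
\]
Define the matrix Blaschke factor
\[
G_\varepsilon(z):=\id-2(1-z)\big[(1+z)K_\varepsilon+(1-z)(\id+iL_\varepsilon)\big]^{-1}.
\]
For $z\neq1$ this equals $(Q-\id)(Q+\id)^{-1}$ with $Q=\frac{1+z}{1-z}K_\varepsilon+iL_\varepsilon$. The self-adjoint part of $Q$ is positive inside the disc and zero on the circle. At $z=1$ the square bracket equals $2K_\varepsilon$. So $G_\varepsilon$ is analytic near the closed disc and unitary on the circle, with $G_\varepsilon(0)=C_\varepsilon$ and $G_\varepsilon(1)=\id$. Now set
\[
Y_\varepsilon(z):=z^{-1}G_\varepsilon(z)\,e^{\varepsilon\psi(z)H}.
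\]
For small $\varepsilon$, the function $zY_\varepsilon(z)$ is jointly smooth in $(\varepsilon,z)$, analytic in $z$ near the closed disc, and bounded by $2$ on the disc. Substitution gives
\begin{equation}\label{props}
Y_0=Y_C,\qquad zY_\varepsilon(z)\big|_{z=0}=C,\qquad Y_\varepsilon(1)=\id,\qquad Y_\varepsilon(x)^\dagger Y_\varepsilon(x)=e^{2\varepsilon s(\theta)H}.
\end{equation}
Let $W_\varepsilon:=-Y_\varepsilon'(1)$, where a prime denotes $\partial_z$. Since $s(\theta)=O(\theta^2)$, differentiating the last identity at $\theta=0$ shows that $W_\varepsilon$ is self-adjoint.

\medskip\noindent\emph{Step 3: the value on the target.}
Consider $k_\varepsilon(z):=\langle b(\bar z),Y_\varepsilon(z)b(z)\rangle$. Its residue at the origin is $\langle\Delta b,C\Delta b\rangle=0$, so it is analytic near the closed disc. By~\eqref{ip},
\begin{equation}\label{kprime}
k_\varepsilon(1)=1,\qquad k_\varepsilon'(1)=2V(b)-\langle b,W_\varepsilon b\rangle .
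\end{equation}
From $b(z)=(\id+zC)\Delta b$ we get $Y_0(z)b(z)=b(1/z)$. Hence $k_0\equiv1$, and on the circle
\[
k_\varepsilon(x)=\langle b(x),Y_0(x)^\dagger Y_\varepsilon(x)b(x)\rangle .
\]
Let a dot denote $\partial_\varepsilon$ at $\varepsilon=0$. By~\eqref{props}, $Y_0^\dagger\dot Y+\dot Y^\dagger Y_0=2sH$ on the circle, so that
\[
\re\dot k(x)=s(\theta)\,\langle b(x),Hb(x)\rangle .
\]
The function $\re\dot k$ is harmonic and vanishes at $z=1$. Formula~\eqref{poisson} therefore gives $\re\dot k'(1)=-\beta$. Together with~\eqref{kprime}, this yields
\begin{equation}\label{target}
\langle b,W_\varepsilon b\rangle=2V(b)+\varepsilon\beta+O(\varepsilon^2).
\end{equation}

\medskip\noindent\emph{Step 4: the bound on the output.}
Let $\varepsilon\in(0,1)$ be small, with $\varepsilon\max_\theta s(\theta)\leq s_0$, where $s_0$ is given by Lemma~\ref{var} for $C'$. Let $f$ be the function of Lemma~\ref{pole} for $Y=Y_\varepsilon$ and $F(z)=a(z)\diamond a(\bar z)$. We may take $B=2$.

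Put $A(z)=\big(\sum_k|a_k(z)\rangle\otimes\sqrt{\pi_k}\big)^{\otimes n}$. The $\pi_k$ have orthogonal supports, so $\E(F(z))^{\otimes n}=A(z)A(\bar z)^\dagger$, and $A(x)$ has Hilbert--Schmidt norm one. With $T=\wt Y_\varepsilon(x)^{\otimes m}$, we obtain
\begin{equation}\label{schwarz}
\begin{aligned}
|f(x)|^2&\overset{\rm(i)}{\leq}\Tr\big[\Lambda^\dagger(T)^\dagger\Lambda^\dagger(T)\,A(x)A(x)^\dagger\big]\\
&\overset{\rm(ii)}{\leq}\Tr\big[T^\dagger T\,\Lambda\big(\E(a(x)\diamond a(x))^{\otimes n}\big)\big]\\
&\overset{\rm(iii)}{\leq}\exp\Big(2n\varepsilon s(\theta)\big[V(u\,a(x))+M_1(\varepsilon+\lambda)\big]\Big).
\end{aligned}
\end{equation}
Here (i) is the Cauchy--Schwarz inequality. Step (ii) is the Schwarz inequality $\Lambda^\dagger(T)^\dagger\Lambda^\dagger(T)\leq\Lambda^\dagger(T^\dagger T)$, which holds for every unital 2-positive map $\Lambda^\dagger$ and every $T$~\cite{Choi}. Step (iii) uses~\eqref{props} and Lemma~\ref{var} with $c=u\,a(x)$, for which $c\diamond c=a(x)\diamond a(x)$. The constant is $M_1=M_0\max\{1,\max_\theta s(\theta)\}$.

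Lemma~\ref{pole} now applies with $h(\theta)=\varepsilon s(\theta)[V(u\,a(x))+M_1(\varepsilon+\lambda)]$. Define
\[
\tau:=2V(a)+\varepsilon\alpha+M_1\varepsilon^2,\qquad M:=M_1+c_2,
\]
where $c_2$ is $c_B$ for $B=2$. By~\eqref{poisson}, as $t\to1^-$,
\begin{equation}\label{slope}
\frac1n\ln|f(t)|\leq(1-t)\big(\tau-2V(a)+M\lambda+o(1)\big).
\end{equation}
At fixed $\varepsilon$ and $\lambda$, the $o(1)$ term does not depend on $n$, $m$, or $\Lambda$.

Since $V(a)=V(b)$ and $\alpha<\beta$, equation~\eqref{target} gives $\langle b,W_\varepsilon b\rangle>\tau$ for all sufficiently small $\varepsilon>0$. We fix one such $\varepsilon$ and set $W=W_\varepsilon$. This proves~\eqref{wgap}.

\medskip\noindent\emph{Step 5: conclusion.}
As $\Lambda$ preserves the trace and $\Tr F(z)=1-V(a)+z^2V(a)$, we have
\[
f(1)=1,\qquad f'(1)=2nV(a)-\Tr[S\Omega].
\]
Dividing~\eqref{slope} by $1-t$ and letting $t\to1^-$ proves (a).

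For (b), take $t=1-q/n$. Then $\wt Y_\varepsilon(t)=e^{q\wh W/n}+O(n^{-2})$. Since $m\leq n$, a telescoping sum gives
\[
\big\|\wt Y_\varepsilon(t)^{\otimes m}-e^{qS/n}\big\|_\infty=O(1/n),
\]
and both operators are bounded uniformly in $n$. By~\eqref{ip}, $\|a(t)\|^{2n}\to e^{-2qV(a)}$ and $\langle a,a(t)\rangle/\|a(t)\|=1-O(n^{-2})$. Hence $A(t)-e^{-qV(a)}A(1)\to0$ in Hilbert--Schmidt norm, and so
\[
\big\|\E(F(t))^{\otimes n}-e^{-2qV(a)}\rho_N^{\otimes n}\big\|_1\to0 .
\]
It follows that $f(t)=e^{-2qV(a)}\Tr[e^{qS/n}\Omega]+o(1)$. Comparison with~\eqref{slope} proves (b).
\end{proof}

\begin{rem}
Step (ii) of~\eqref{schwarz} is the only place where more than positivity is used, and it is the step that transposition violates. The results thus hold for 2-positive trace-preserving maps as well.
\end{rem}

\section{Main results: the cost of time reversal}

\begin{proof}[Proof of Theorem~\ref{robust}]
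Take $W,w,\tau,M$ from Proposition~\ref{witness}. Since $w>\tau>0$, we can choose $\delta\in(0,1)$ such that
\begin{equation}\label{delta}
w':=(1-\delta)\big(w-2\delta\|W\|_\infty\big)>\tau+3M\delta .
\end{equation}
We may assume that $m\leq n$. Otherwise, keep a uniformly random set of $n$ outputs. This is an LOCC operation, so it preserves conditions (a) and (b). It also leaves $\Omega^{(1)}$ unchanged and does not increase the distance from the target.

Next, $\Lambda$ is $\gamma$-tame with $\gamma=\delta N+1$. Under condition (a) this follows from Lemma~\ref{hide}(b). Under condition (b), write $\Phi_2^{\otimes\ell}=2^\ell\sigma_+-(2^\ell-1)\sigma_-$ with separable states $\sigma_\pm$~\cite{VT}. For separable $\sigma$, the output $\Lambda(\sigma)$ is then a combination of two undistillable states with total weight below $2^{\ell+1}\leq2^{\gamma n}$, and Lemma~\ref{hide}(c) applies. In both cases $\lambda=\delta+2/N\leq3\delta$.

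Suppose that $\frac12\|\Omega^{(1)}-\bar\rho_N\|_1\leq\delta$. Then
\[
\Tr[S\Omega]=m\Tr[\wh W\Omega^{(1)}]\geq m\big(w-2\delta\|W\|_\infty\big)\geq nw'>n(\tau+M\lambda),
\]
which contradicts Proposition~\ref{witness}(a). This proves~\eqref{marg}.

For the last claim, measure $S$ and consider the event $S\geq nw'$. In the state $\bar\rho_N^{\otimes m}$, its probability tends to one by the law of large numbers. In the state $\Omega$, Markov's inequality and Proposition~\ref{witness}(b) bound the limit superior of its probability by $e^{-q(w'-\tau-M\lambda)}$. As $q>0$ is arbitrary, this probability tends to zero. The trace distance therefore tends to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A non-entangling channel supplied with $\lfloor\delta Nn\rfloor$ ebits satisfies condition (b) of Theorem~\ref{robust}. At any rate $r>1-\delta$ its error thus tends to one, so $R_{\delta N}(\rho_N\to\bar\rho_N)\leq1-\delta$. Since $R_\gamma$ is non-decreasing in $\gamma$, we obtain $E_{\rm rev}(\rho_N)\geq\delta N$.

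For large $d$, embed $\rho_N$ in $\C^d\otimes\C^d$, with the largest $N$ such that $2\cdot3^{N+1}\leq d$. Local embeddings are reversible by local channels and do not change the rates. This gives a lower bound of order $\log d$, and teleportation gives the upper bound $\log_2d$.
\end{proof}

\begin{cor}\label{extra}
Let $\delta$ be as above and let $N\geq1/\delta$.
\begin{enumerate}
\item[(a)] Let $\rho'=(1-p)\rho_N+p\,\id/\Tr\id$ with $0<p<\delta$. This full-rank state also satisfies $R_{\delta N}(\rho'\to\bar\rho')\leq1-\delta$.
\item[(b)] Let $\Lambda$ be an LOCC or completely PPT-preserving channel, and let $\xi$ be a bipartite catalyst of any finite dimension. Suppose that $\Lambda(\rho_N^{\otimes n}\otimes\xi)$ consists of $m\geq(1-\delta)n$ outputs and the catalyst, possibly correlated, and that its catalyst marginal is $\xi$. Then the average output marginal obeys~\eqref{marg}.
\end{enumerate}
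\end{cor}

\begin{proof}
(a) White noise can be added to each copy of $\rho_N$ by LOCC. Follow this with a protocol for $\rho'\to\bar\rho'$ at a rate above $1-\delta$. The resulting channels satisfy condition (b) of Theorem~\ref{robust}. Their average output marginal tends to $\bar\rho'$, which is within trace distance $p<\delta$ of $\bar\rho_N$. This contradicts~\eqref{marg}.

(b) Run the protocol $J$ times on fresh inputs, reusing the catalyst, and discard the catalyst at the end. This defines a channel from $Jn$ to $Jm$ copies. On the input $\rho_N^{\otimes Jn}$, every round acts on the marginal $\rho_N^{\otimes n}\otimes\xi$, so the average output marginal is the same as for one round. The rounds are completely PPT-preserving and do not increase $\|(\cdot)^\Gamma\|_1$. On separable inputs, the logarithmic negativity of the output is thus at most $\log_2\|\xi^\Gamma\|_1$. This is below $\delta NJn$ for large $J$, so condition (a) of Theorem~\ref{robust} holds.
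\end{proof}

\end{document}
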